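\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[ruled]{algorithm2e}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Acceleration When the Loss Is Smooth Only on the Feasible Set:\\ Beyond the FISTA Bound, Short of the OGM Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the composite convex program $\min f+g$ when $f$ is $L$-smooth, and can be evaluated, only on a closed convex set containing $\dom g$. With $N$ gradients and initial distance $R$, feasible variants of FISTA guarantee an error of about $2LR^2/N^2$. For globally smooth $f$ the optimal error is $(1+o(1))LR^2/N^2$, attained by the optimized gradient method (OGM) and its composite extension. We show that neither constant is the right one under restricted smoothness. First, we give a method that, knowing $L$ and $N$, uses one feasible gradient and one proximal step per iteration and has error at most $1.32\,LR^2/(N(N+1))$. Second, for large $N$ and in dimension polynomial in $N$, no deterministic method guarantees an error below $(1+10^{-5})LR^2/N^2$, even if it knows the feasible set. Third, in dimension $N+2$ the error of OGM can be exponentially large in $N$ on a convex function that is $L$-smooth on an orthant containing all iterates and a minimizer. The upper bound rests on an inequality along feasible curves, which also gives a sharp substitute for cocoercivity on convex domains. The exact minimax constant remains open.
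\end{abstract}

\section{Introduction}\label{sec:1}
Nesterov's extrapolation \cite{Nes83,FISTA} is a basic tool for composite convex and difference-of-convex programs. In many models the loss is smooth only on the region where the model makes sense. The Kullback--Leibler loss for Poisson data is the standard example: with a positive background its gradient is Lipschitz on the nonnegative orthant, and it blows up just outside. For this reason You and Niu \cite{YN22}, following Bonettini, Porta and Ruggiero \cite{SFBEM}, assume smoothness only on a convex set $Y$ and project the extrapolated point onto it. Their convex model is
\begin{equation}\label{P}\tag{$P_c$}
\min\{\Phi(x):=f(x)+g(x):x\in\R^n\},
\end{equation}
under the following conditions.
\begin{assumption}\label{as}
\begin{itemize}
\item[(a)] $f,g:\R^n\to(-\infty,\infty]$ are proper and convex, and $g$ is closed.
\item[(b)] $Y$ is a closed convex set with $\dom g\subseteq Y\subseteq\operatorname{int}\dom f$.
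\item[(c)] $f$ is $L$-smooth on $Y$: it is differentiable there, and $\nabla f$ is $L$-Lipschitz on $Y$.
\item[(d)] $\Phi$ attains its minimum $\Phi^*$ at a point $x^*$, and the initial point $x^0\in Y$ satisfies $\|x^0-x^*\|\le R$.
\end{itemize}
\end{assumption}

With the Euclidean metric and step $1/L$, the analysis of the method SFISTA in \cite{YN22} gives the error bound $2LR^2/(N+1)^2$ after $N$ gradients. Other accelerated methods with feasible iterates appear in \cite{AT06,Tseng08}. The order $N^{-2}$ is optimal \cite{NY83}, and to our knowledge no leading constant below $2$ has been proved under Assumption~\ref{as}.

Much more is known when $f$ is smooth on all of $\R^n$. For $g=0$, OGM \cite{DT14,KF16} lowers the leading constant to $1$, and Drori \cite{Drori17} proved that it is exactly minimax optimal. OptISTA \cite{OptISTA} attains the same leading constant for general $g$; see \cite{THG17b,UTDT26,GJP26} for related composite methods and optimality results. This theory is built on the interpolation inequality \cite{THG17a}
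\begin{equation}\label{coco}
f(x)-f(y)-\ip{\nabla f(y)}{x-y}\ge\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2 ,
\end{equation}
whose proof uses a point that may lie outside $Y$. The symmetrized form of \eqref{coco} survives on open convex sets \cite{PV21}. However, Drori \cite{Drori20} showed that \eqref{coco} itself can fail there, and he derived weaker inequalities by applying it locally along a segment. So the optimal methods come with no guarantee for \eqref{P}. One may ask whether FISTA is optimal after all in this model, or whether the failure of \eqref{coco} is only an obstacle to the proofs.

In this paper we answer both questions in the negative. Let $\mathcal R_N$ be the minimax error of deterministic methods for \eqref{P}, in units of $LR^2$; it is defined in Sect.~\ref{sec:3}. Theorems~\ref{thm:upper} and~\ref{thm:lower} give
\begin{equation}\label{main}
1+10^{-5}\ \le\ \liminf_{N\to\infty}N^2\mathcal R_N\ \le\ \limsup_{N\to\infty}N^2\mathcal R_N\ \le\ 1.32 .
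\end{equation}
Thus \eqref{P} is harder than the globally smooth problem already in the leading term, and the classical guarantee for it is not optimal. For OGM itself the consequence is more severe. Theorem~\ref{thm:ogm} shows that, in dimension growing with $N$, its error can be exponentially large although $f$ is $L$-smooth on a convex set containing the whole run and a minimizer.

Two tools replace \eqref{coco}. For the upper bound, we compare the linearizations of $f$ at two points by integrating along a curve in $Y$. For the negative results, we perturb the maximum-over-a-simplex functions used in exact lower bounds \cite{Drori17,DT22}, so that they remain smooth on a cone but violate \eqref{coco} at its boundary.

The paper proceeds as follows. Sect.~\ref{sec:2} collects notation and standard facts. Sect.~\ref{sec:3} states the oracle model and the algorithm. Sect.~\ref{sec:4} proves the key inequality and the upper bound. Sect.~\ref{sec:5} contains the two negative results.

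\section{Notations and preliminaries}\label{sec:2}
The norm is Euclidean, and $\Prox_g(x)=\operatorname{argmin}_u\{g(u)+\frac12\|u-x\|^2\}$. For $y\in Y$ we write
\[
\ell_y(x)=f(y)+\ip{\nabla f(y)}{x-y},\qquad D_f(x,y)=f(x)-\ell_y(x).
\]

\begin{lemma}[see, e.g., \cite{FISTA,YN22}]\label{lem:std}
Under Assumption~\ref{as}, $0\le D_f(x,y)\le\frac L2\|x-y\|^2$ for $x,y\in Y$. Moreover, $z=\Prox_{g/L}(x^0-\nabla f(x^0)/L)$ satisfies $\Phi(z)-\Phi^*+\frac L2\|z-x^*\|^2\le\frac L2R^2$.
\end{lemma}

\begin{lemma}\label{lem:semi}
If $f$ is convex and $f-\frac12\|\cdot\|^2$ is concave on an open convex set $\Omega$, then $f$ is $1$-smooth on $\Omega$.
\end{lemma}
This follows by mollification, since the mollified functions have Hessians between $0$ and $I$. We also use the fact that maximizing a jointly concave function on a convex set over some of its variables yields a concave function of the others.

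\section{Problem formulation and the proposed algorithm}\label{sec:3}
A \emph{deterministic method with $N$ queries} knows $Y,g,x^0,L,R$ and $N$. It adaptively chooses $N$ points of $Y$, receives $f$ and $\nabla f$ at each of them, and outputs a point $x$. All other computation, including projections and proximal steps, is free. We set
\[
\mathcal R_N=\sup_{n,Y,g,x^0}\ \inf_{\text{method}}\ \sup_f\ \frac{\Phi(x)-\Phi^*}{LR^2},
\]
where $f$ ranges over the functions satisfying Assumption~\ref{as}. By scaling, $\mathcal R_N$ does not depend on $L$ or $R$.

Our algorithm uses the constants
\begin{gather*}
\tau=\tfrac52,\qquad \beta=e^{-\tau}=0.08208\ldots,\qquad
\Gamma=(1-\beta)^2\big(1+\tfrac2\tau\big)=1.51662\ldots,\\
\eta=(1-\beta)\big(1+\beta+\tfrac{2\beta}\tau\big)=1.0535\ldots
\end{gather*}
For $k\ge1$ let $\alpha_k=\Gamma(k+1)/2$ and $\sigma_k=2/(k+2)$. Put $\theta_N=0$ and, for $k=N-1,\dots,1$,
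\begin{equation}\label{param}
\theta_k=\sigma_k+\beta(1-\sigma_k)\theta_{k+1},\qquad
w_k=\frac{\eta-\beta\theta_{k+1}\alpha_k}{1-\beta\theta_{k+1}} .
\end{equation}

\begin{algorithm}[ht]
\caption{Feasible accelerated method for \eqref{P}}\label{alg}
\KwIn{$x^0\in Y$, $L$, $N\ge1$.}
set $x^1=z^1=\Prox_{g/L}(x^0-\nabla f(x^0)/L)$\;
\For{$k=1,\dots,N-1$}{
$y^k=x^k+\theta_k(z^k-x^k)$\;
$z^{k+1}=\Prox_{\alpha_kg/L}\big(z^k-\alpha_k\nabla f(y^k)/L\big)$\;
$x^{k+1}=x^k+\sigma_k(z^k-x^k)+(w_k/\alpha_k)(z^{k+1}-z^k)$\;
}
\KwOut{$x^N$.}
\end{algorithm}

\begin{remark}
Algorithm~\ref{alg} has the three-sequence form of \cite{AT06,Tseng08}. Those methods use steps $\alpha_k\approx k/2$, whereas OGM uses $\alpha_k\approx k$. Here $\alpha_k\approx0.758k$. No projection onto $Y$ is needed.
\end{remark}

The analysis uses two more constants,
\[
\Gamma'=\frac{\beta\Gamma}{1-\beta}=0.1356\ldots,\qquad
K=\frac{2\beta-\beta^2}{\tau}+\frac{1-\beta^2}2=0.5596\ldots
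\]
They satisfy
\begin{equation}\label{ident}
\frac1\tau+\eta-K=(1-\beta^2)\Big(\frac12+\frac1\tau\Big)=\frac\Gamma2+\Gamma',
\qquad \frac{\eta^2}2<0.556<K .
\end{equation}

\begin{lemma}\label{lem:par}
For $1\le k\le N-1$:
\begin{itemize}
\item[(i)] $\sigma_k\le\theta_k<1$ and $\eta=w_k+\beta\theta_{k+1}(\alpha_k-w_k)$;
\item[(ii)] $\eta-\Gamma'(1-\sigma_{k+1})\le w_k\le\eta$;
\item[(iii)] $w_k<\alpha_k\sigma_k$ if $k\ge2$, while $\alpha_1\sigma_1<1.03<w_1<\alpha_1$.
\end{itemize}
Consequently all $x^k,y^k,z^k$ with $k\ge1$ lie in $\dom g$.
\end{lemma}
\begin{proof}
Backward induction gives $0\le\theta_k\le\sigma_k/(1-\beta)$, and (i) follows from \eqref{param}. Put $b=\beta\theta_{k+1}$. Then $b\alpha_k\le\Gamma'(k+1)/(k+3)=\Gamma'(1-\sigma_{k+1})$. Since $\alpha_k>\eta$, we have $\eta-b\alpha_k\le w_k=\eta-b(\alpha_k-\eta)/(1-b)\le\eta$, which proves (ii). Next, $\alpha_k\sigma_k=\Gamma(1-\sigma_k/2)$. This is at least $3\Gamma/4>\eta$ for $k\ge2$, and less than $1.012$ for $k=1$. For $k=1$ we also have $b<0.045$, whence $w_1>1.03$.

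Finally, by (iii), $x^{k+1}$ is a convex combination of $x^k,z^k,z^{k+1}$ for $k\ge2$. Since $x^1=z^1$, the point $x^2$ is a convex combination of $z^1$ and $z^2$.
\end{proof}

\section{Convergence analysis}\label{sec:4}
Everything in this section follows from one inequality. The curve in it has to be feasible, but the point $p$ does not.

\begin{proposition}\label{prop:path}
Let $f$ be convex and $L$-smooth on a convex set $Y$. For every $C^1$ curve $\gamma:[0,T]\to Y$ and every $p$ in the affine hull of $Y$,
\begin{equation}\label{path}
\ell_{\gamma(T)}(p)-\ell_{\gamma(0)}(p)\le\frac L4\int_0^T\|\gamma'(t)+p-\gamma(t)\|^2\,dt .
\end{equation}
\end{proposition}
\begin{proof}
Restricting to the affine hull, we may assume that $Y$ has an interior point. Contracting $\gamma$ toward that point and passing to the limit, we may assume that $\gamma$ lies in the interior. After mollification we may further assume that $f$ is $C^2$ near the curve, with $0\preceq H:=\nabla^2f(\gamma(t))\preceq LI$. Since $4\ip{Hu}v\le\ip{H(u+v)}{u+v}$ for all $u,v$,
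\[
\frac d{dt}\,\ell_{\gamma(t)}(p)=\ip{H\gamma'}{p-\gamma}\le\frac L4\|\gamma'+p-\gamma\|^2 .
\]
Integration gives \eqref{path}.
\end{proof}

\subsection{Sharp cocoercivity on convex sets}
On $\R^n$, \eqref{coco} bounds $aD_f(x,y)+bD_f(y,x)$ from below with the arithmetic mean $(a+b)/2$ as the constant. On a convex set, the correct constant is the logarithmic mean.

\begin{corollary}\label{cor:log}
Let $f$ be convex and $L$-smooth on a convex set $Y$ with nonempty interior. For $x,y\in Y$ and $a>b>0$,
\[
aD_f(x,y)+bD_f(y,x)\ge\frac{a-b}{\log(a/b)}\cdot\frac{\|\nabla f(x)-\nabla f(y)\|^2}L .
\]
For every $a>b>0$ the constant is best possible, already in dimension two.
\end{corollary}
\begin{proof}
Let $T=\log(a/b)$ and $p_0=(ax-by)/(a-b)$. The curve $\gamma(t)=p_0+e^t(x-p_0)$ runs along the segment from $x$ to $y$. With $p=p_0+v$, inequality \eqref{path} reads
\[
\frac{aD_f(x,y)+bD_f(y,x)}{a-b}\ge\ip{\nabla f(y)-\nabla f(x)}v-\frac{LT}4\|v\|^2 .
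\]
Maximizing over $v$ proves the inequality.

For sharpness, take $f(s,r)=(1+r)\log\frac{1+r}s$ on $Y=[S,\infty)\times[0,1]$. It is convex, and its Hessian has trace at most $1+2/S^2$. For $x=(S,0)$ and $y=(Sa/b,0)$ we have $aD_f(x,y)+bD_f(y,x)=(a-b)T$ and $\|\nabla f(x)-\nabla f(y)\|\ge T$. Now let $S\to\infty$.
\end{proof}

In this example $D_f(x,y)\le T$, so \eqref{coco} fails for every positive constant in place of $\frac12$. In particular, one cannot reduce \eqref{P} to the global theory by extending $f$ with a bounded loss in $L$.

\subsection{Convergence rate of Algorithm~\ref{alg}}
\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as}, Algorithm~\ref{alg} uses $N$ proximal steps and $N$ gradients, all at points of $Y$, and
\[
\Phi(x^N)-\Phi^*\le\frac2\Gamma\cdot\frac{LR^2}{N(N+1)}\le\frac{1.32\,LR^2}{N(N+1)} .
\]
\end{theorem}
\begin{proof}
Dividing $\Phi$ by $L$, we assume $L=1$. The case $N=1$ is covered by Lemma~\ref{lem:std}, so let $N\ge2$. Write
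\[
\ell_k=\ell_{y^k},\qquad M_k=\ell_k+g,\qquad \xi^k=\frac{z^{k+1}-z^k}{\alpha_k},\qquad
\delta_k=M_k(z^k)-M_k(z^{k+1}).
\]
The proximal step gives $-\xi^k\in\partial M_k(z^{k+1})$, that is,
\begin{equation}\label{prox}
M_k(z^{k+1})\le M_k(z)+\ip{\xi^k}{z-z^{k+1}}\quad\text{for all }z .
\end{equation}
In particular $\delta_k\ge\alpha_k\|\xi^k\|^2$.

\emph{Step 1: a feasible curve from $y^k$ to $y^{k+1}$.}
Fix $1\le k\le N-2$, and drop the index from $\alpha_k,\sigma_k,w_k$. By Lemma~\ref{lem:par}(i),
\[
C:=1+2\beta/\tau-w=\beta^2(1+2/\tau)+\beta\theta_{k+1}(\alpha-w)>0 .
\]
For $t\in[0,\tau]$ define $\gamma(t)=x^k+A(t)(z^k-x^k)+S(t)\xi^k$, where
\[
A(t)=\sigma+(\theta_k-\sigma)e^t,\qquad S(t)=1-e^{-t}+C(e^t-1).
\]
Then $\gamma(0)=y^k$. Also $A(\tau)=\sigma+(1-\sigma)\theta_{k+1}$ and $\beta S(\tau)=\eta-(1-\beta)w$, so that $S(\tau)=w+\theta_{k+1}(\alpha-w)$. Since $z^{k+1}-x^{k+1}=(1-\sigma)(z^k-x^k)+(\alpha-w)\xi^k$, we get $\gamma(\tau)=y^{k+1}$. Differentiation gives
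\begin{equation}\label{ode}
\gamma(t)-\gamma'(t)=x^{k+1}-\big(2\beta/\tau+2e^{-t}\big)\xi^k .
\end{equation}

The point $\gamma(t)$ has weights $1-A$, $A-S/\alpha$ and $S/\alpha$ on $x^k$, $z^k$ and $z^{k+1}$. Both $A$ and $S$ are nondecreasing, so $A\le1$ and $0\le S\le\alpha$. For $k=1$ this shows $\gamma(t)\in\dom g$, because $x^1=z^1$. For $k\ge2$, Lemma~\ref{lem:par}(iii) gives
\[
(\alpha A-S)'\le\beta\theta_{k+1}(w-\alpha\sigma)e^t\le0,\qquad
\alpha A(\tau)-S(\tau)=(1-\theta_{k+1})(\alpha\sigma-w)\ge0 .
\]
Hence all three weights are nonnegative, and again $\gamma(t)\in\dom g\subseteq Y$.

\emph{Step 2: changing the linearization.}
Let $2\le k\le N-1$. Apply Proposition~\ref{prop:path} to the curve from $y^{k-1}$ to $y^k$, with $p=x^k-\frac2\tau\xi^k$. By \eqref{ode},
\begin{align*}
\ell_k(p)-\ell_{k-1}(p)
&\le\int_0^\tau\Big\|\frac{\xi^k-\beta\xi^{k-1}}\tau-e^{-t}\xi^{k-1}\Big\|^2dt\\
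&=\frac1\tau\|\xi^k\|^2-\frac2\tau\ip{\xi^{k-1}}{\xi^k}+K\|\xi^{k-1}\|^2 .
\end{align*}
Inequality \eqref{prox} with index $k-1$ and $z=z^{k+1}$ gives
\begin{align*}
\alpha_k\ip{\nabla f(y^k)-\nabla f(y^{k-1})}{\xi^k}
&=-\delta_k+M_{k-1}(z^k)-M_{k-1}(z^{k+1})\\
&\le-\delta_k+\alpha_k\ip{\xi^{k-1}}{\xi^k}.
\end{align*}
Adding $2/(\tau\alpha_k)$ times the second estimate to the first, we obtain
\begin{equation}\label{switch}
\ell_k(x^k)\le\ell_{k-1}(x^k)+K\|\xi^{k-1}\|^2+\frac1\tau\|\xi^k\|^2-\frac{2\delta_k}{\tau\alpha_k}.
\end{equation}

\emph{Step 3: a potential.}
Let $B_k=\Gamma k(k+1)/4$, so that $B_{k+1}=B_k+\alpha_k$ and $\alpha_k=\sigma_kB_{k+1}$. With $\rho_k=B_{k+1}(\alpha_k\sigma_k-w_k)/\alpha_k$, the update of $x^k$ becomes
\[
B_{k+1}x^{k+1}=B_kx^k+\alpha_kz^{k+1}+\rho_k(z^k-z^{k+1}).
\]
Define numbers $\hat g_k$ by $\hat g_1=g(z^1)$ and the same recursion with $g(z^j)$ in place of $z^j$. The convex combinations in the proof of Lemma~\ref{lem:par} show that $g(x^k)\le\hat g_k$. For $2\le k\le N$ put
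\[
E_k=B_k\big(\ell_{k-1}(x^k)+\hat g_k+K\|\xi^{k-1}\|^2-\Phi^*\big)+\tfrac12\|z^k-x^*\|^2 .
\]
Taking $z=x^*$ in \eqref{prox} and using $M_k\le\Phi$ gives
\[
\alpha_k\big(M_k(z^{k+1})-\Phi^*\big)\le\tfrac12\|z^k-x^*\|^2-\tfrac12\|z^{k+1}-x^*\|^2-\tfrac12\alpha_k^2\|\xi^k\|^2 .
\]
As $\ell_k$ is affine, it follows for $1\le k\le N-1$ that
\begin{equation}\label{onestep}
\begin{split}
E_{k+1}\le{}&B_k\big(\ell_k(x^k)+\hat g_k-\Phi^*\big)+\tfrac12\|z^k-x^*\|^2\\
&+\rho_k\delta_k+B_{k+1}\big(K-\tfrac12\alpha_k\sigma_k\big)\|\xi^k\|^2 .
\end{split}
\end{equation}

For $k\ge2$, insert \eqref{switch}. The coefficient of $\delta_k$ is then $B_{k+1}/\alpha_k$ times
\[
\alpha_k\sigma_k-w_k-\tfrac2\tau(1-\sigma_k)\le\Gamma\big(1-\tfrac{\sigma_k}2\big)-\eta+\Gamma'-0.8(1-\sigma_k)\le-0.2+0.05\sigma_k<0 .
\]
So we may replace $\delta_k$ by $\alpha_k\|\xi^k\|^2$. By Lemma~\ref{lem:par}(ii) and \eqref{ident},
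\begin{align*}
E_{k+1}-E_k&\le B_{k+1}\Big(\frac{\alpha_k\sigma_k}2-w_k-\frac{1-\sigma_k}\tau+K\Big)\|\xi^k\|^2\\
&\le B_{k+1}\Big(\Big(\frac1\tau-\frac\Gamma4\Big)\sigma_k-\Gamma'\sigma_{k+1}\Big)\|\xi^k\|^2\le0,
\end{align*}
where the last step uses $1/\tau-\Gamma/4<0.021$ and $\sigma_k\le2\sigma_{k+1}$.

\emph{Step 4: the first and last iterations.}
We have $\ell_1(x^1)+\hat g_1=\Phi(z^1)$, $\rho_1<0$ and $B_2(\frac12\alpha_1\sigma_1-w_1+K)<0.1$. Thus \eqref{onestep} yields
\[
E_2\le B_1(\Phi(z^1)-\Phi^*)+\tfrac12\|z^1-x^*\|^2+0.1\|\xi^1\|^2 .
\]
The point $z^1+\xi^1$ lies on $[z^1,z^2]$. By Lemma~\ref{lem:std} and the convexity of $M_1$,
\[
\Phi^*\le M_1(z^1+\xi^1)+\tfrac12\|\xi^1\|^2\le\Phi(z^1)-\delta_1/\alpha_1+\tfrac12\|\xi^1\|^2\le\Phi(z^1)-\tfrac12\|\xi^1\|^2 .
\]
Since $B_1+0.2<1$, Lemma~\ref{lem:std} gives $E_2\le R^2/2$.

Finally, $\theta_N=0$ implies $x^N-y^{N-1}=\eta\xi^{N-1}$. By \eqref{ident} and Lemma~\ref{lem:std}, $f(x^N)\le\ell_{N-1}(x^N)+K\|\xi^{N-1}\|^2$. Therefore $B_N(\Phi(x^N)-\Phi^*)\le E_N\le E_2\le R^2/2$.
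\end{proof}

\section{Lower bounds}\label{sec:5}
For affine $G$, the function $\max_\lambda\{\ip b\lambda+\ip{G(\lambda)}x-\frac12\|G(\lambda)\|^2\}$, with $\lambda$ in a simplex, is convex and globally $1$-smooth; see \cite{Drori17,DT22}. We make $G$ slightly nonlinear. Smoothness then persists on a cone, where it leaves room for a nonconvex correction $\kappa$.

Throughout this section $\varepsilon=10^{-3}$. Let $\chi$ solve $\chi''(v)=1/(v+\frac1{200})$ with $\chi(0)=\chi(1)=0$. On the triangle $u,v\ge0$, $u+v\le1$, put
\[
\kappa(u,v)=\frac{uv}5+\frac{u^2-u}{100}+\frac{\chi(v)}{50}.
\]
Subscripts $u,v,w$ denote partial derivatives.

\begin{lemma}\label{lem:kappa}
\begin{itemize}
\item[(i)] If $\psi\ge v-\frac1{200}$, then $\nabla^2\kappa(u,v)+\operatorname{diag}(2\psi,0)\succeq0$.
\item[(ii)] $\kappa$ vanishes at the three vertices, $-\kappa\le\frac u{100}+\frac v8$, and $|\kappa_u|,|\kappa_v|\le\frac13$. Moreover $\kappa_u(1,0)=-\kappa_u(0,0)=\frac1{100}$, $\kappa_v(0,1)>0$, and $\kappa_v(u,v)\le\frac u5+\kappa_v(0,1)$.
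\item[(iii)] $\kappa_0:=\kappa_v(1,0)-\kappa_u(1,0)-\kappa_v(0,1)>0.083$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\bar v=v+\frac1{200}$. The matrix in (i) has diagonal entries at least $2\bar v$ and $1/(50\bar v)$, and off-diagonal entry $\frac15$. The function $\chi'$ is increasing, changes sign, and satisfies $\chi'(1)-\chi'(0)=\log201<5.31$. This gives (ii), and also $\kappa_0=0.19-\frac1{50}\log201>0.083$.
\end{proof}

\subsection{No deterministic method attains the OGM bound}
\begin{theorem}\label{thm:lower}
Let $L,R>0$ and let $N$ be sufficiently large. There is a compact convex set $Y\ni0$ in the ball of radius $R$ about $0$, in dimension $n=O(N^5)$, with the following property. For every deterministic method with $N$ queries in $Y$ and output in $Y$, there is a convex $f:\R^n\to\R$, $L$-smooth on an open convex set containing $Y$, for which the output $x$ satisfies
\[
f(x)-\min_Yf\ge(1+10^{-5})\frac{LR^2}{N^2}.
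\]
\end{theorem}
Taking $x^0=0$ and $g$ the indicator of $Y$ gives the lower bound in \eqref{main}.

\begin{proof}
Put $T=\lceil(N+1)/2\rceil$, $d=1-0.08\varepsilon$ and $X=1+\varepsilon/100+\varepsilon^2$. Define levels by $a_0=\varepsilon$ and $a_{j+1}=a_j-(1+d)a_j^2$. They decrease to $0$, and $ja_j\to1/(1+d)$. By scaling we may take $L=1$ and $R^2=2TX^2$.

Split the coordinates into $m$ blocks of size $N+4$, where $m=T+\lceil 2TR^2/(\varepsilon^2a_T)^2\rceil=O(N^4)$. Let $Y$ be the set of $x$ with $\|x\|\le R$ whose every block $(x_0,\bar x)$ lies in the Lorentz cone $\|\bar x\|\le x_0$.

We use a resisting oracle \cite{NY83}. Regard the output as one more query, and repeat it if necessary, so that there are $2T$ queries. They are answered in $T$ rounds of two, and each round uses one new block. After $j$ rounds we have the level $a=a_j$, a function $V(t,x)$ on $[0,1]\times\R^n$, an open convex set $\Omega\supseteq Y$, and a point $\hat x\in Y$ supported on the used blocks with $\|\hat x\|^2=2jX^2$. We maintain four properties.
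\begin{itemize}
\item[(I1)] $V$ is continuous and convex in $x$, it depends on $x$ only through the projection $\Pi x$ onto the used blocks, and $V(0,\cdot)=0$.
\item[(I2)] $V(t,x)-\frac12\|\Pi x\|^2$ is jointly concave on $[0,1]\times\Omega$.
\item[(I3)] At each answered query $x$, the answer was the value and gradient of $V(1,\cdot)$, and $V(t,x)\le V(1,x)-a(1-t)$ for all $t$.
\item[(I4)] $V(t,\hat x)\le-\varepsilon at/100$ for all $t$.
\end{itemize}
By Lemma~\ref{lem:semi}, (I1) and (I2) make each $V(t,\cdot)$ $1$-smooth on $\Omega$. Initially $V(t,x)=-\varepsilon a_0t/100$, $\Omega=\R^n$ and $\hat x=0$.

\emph{Construction of a round.}
Let $y$ be the first query of the round. By the choice of $m$, some unused block has a unit axis vector $e$ with $0\le\ip ex\le\varepsilon^2a$ for $x=y$ and all earlier queries $x$. Let $e'\perp e$ be a unit vector of that block which is orthogonal to these queries. It will be specified after the second query. Put $r=\ip ex/a$ and $r'=\ip{e'}x/a$, so that $r\ge r'$ on $Y$.

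For a parameter $p\in[0,1]$ chosen below, and $c=\varepsilon(\kappa_v-\kappa_u)(1,0)$, define
\begin{gather*}
s=u^2-u+pv,\qquad P=v+\varepsilon s,\qquad P'=w-\varepsilon s,\\
q=cv-dw-Pr-P'r'-\tfrac12(P^2+P'^2)-\varepsilon\kappa(u,v),\\
V^+(t,x)=\max\{V(u,x)+a(v+w)+a^2q:\ u,v,w\ge0,\ u+v+w=t\}.
\end{gather*}
Set $a^+=a-(1+d)a^2$, $\Omega^+=\Omega\cap\{r-r'>-\varepsilon\}$ and $\hat x^+=\hat x+X(e+e')$. Property (I1) is clear. With
\[
\psi=(P+r)-(P'+r')=r-r'+v-w+2\varepsilon s,
\]
the partial derivatives of $q$ are
\begin{equation}\label{derq}
\begin{gathered}
q_u=-\varepsilon\psi(2u-1)-\varepsilon\kappa_u,\qquad
q_v=c-(P+r)-\varepsilon p\psi-\varepsilon\kappa_v,\\
q_w=-d-(P'+r').
\end{gathered}
\end{equation}

\emph{Property (I2).}
Let $\mathcal S$ be the convex set of admissible $(u,v,w,x)$ with $x\in\Omega^+$ and $w\le r-r'+4\varepsilon$. Since $s\ge-\frac14$, we have $\psi\ge v-\frac1{200}$ on $\mathcal S$. Now
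\[
q-\tfrac12(r^2+r'^2)=cv-dw-\tfrac12(P+r)^2-\tfrac12(P'+r')^2-\varepsilon\kappa .
\]
Its Hessian is the sum of two negative semidefinite rank-one terms and the matrix $-\varepsilon(\nabla^2\kappa+\operatorname{diag}(2\psi,0))$ in the variables $(u,v)$. By Lemma~\ref{lem:kappa}(i), this function is concave on $\mathcal S$.

It remains to see that, for $x\in\Omega^+$, every maximizer defining $V^+$ lies in $\mathcal S$. This is clear if $w=0$. If $w>0$, then $q_w\ge q_v$, and so
\[
(1+\varepsilon p)\psi\ge d+c-\varepsilon\kappa_v\ge d+\varepsilon\kappa_0-\varepsilon/5\ge1-\varepsilon/5 .
\]
Hence $\psi\ge1-2\varepsilon$. As $v,s\le1$, this gives $w\le r-r'+4\varepsilon$. Thus (I2) follows by partial maximization over $\mathcal S$.

\emph{Property (I3) at earlier queries.}
Here $0\le r\le\varepsilon^2$ and $r'=0$. At $(u,v,w)=(1,0,0)$ we have $q=0$, and \eqref{derq} gives $q_v\le q_u$ and $q_w=-d\le q_u$. By concavity, on $\mathcal S$,
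\[
q\le q_u\,(u+v-1)-dw\le d(1-t),\qquad t=u+v+w .
\]
Together with (I3) for $V$, this yields $V^+(t,x)\le V(1,x)-(a-da^2)(1-t)$. On the other hand, the choice $u=1$ shows that $V^+(1,\cdot)\ge V(1,\cdot)$ everywhere. So the two functions have the same value and gradient at $x$, and (I3) persists at the level $a^+<a-da^2$.

\emph{Property (I3) at $y$.}
At $(u,v,w)=(p,1-p,0)$ we have $s=0$, $P=1-p$ and $P'=0$. Evaluate \eqref{derq} at this point with $x=y$, and put $\mu(p)=a+a^2(q_v-q_u)$. The function $\mu$ is continuous and $V(\cdot,y)$ is concave. By Kakutani's fixed point theorem we can choose $p\in[0,1]$ such that
\[
V(u,y)\le V(p,y)+\mu(p)(u-p)\quad\text{for all }u\in[0,1].
\]
This choice does not involve $e'$. At the same point $q_w=-d$, and by Lemma~\ref{lem:kappa},
\begin{align*}
q_v&=c-(1+\varepsilon p)(1-p+r)-\varepsilon\kappa_v(p,1-p)\\
&\ge-1+\varepsilon\kappa_0+p(1-1.2\varepsilon)-2\varepsilon^2\ge-d .
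\end{align*}
Let $W(x)$ be the expression maximized in $V^+$, taken at $(p,1-p,0)$. By concavity of $q$ on $\mathcal S$, any maximizer $(u,v,w)$ for $V^+(t,y)$ satisfies
\begin{align*}
V^+(t,y)&\le W(y)+(a+a^2q_v)(u+v-1)+(a-da^2)w\\
&\le W(y)-(a-da^2)(1-t).
\end{align*}
Since $V^+(1,\cdot)\ge W$, the two functions have the same value and gradient at $y$, and (I3) holds there. Because $P'=0$, the function $W$ does not depend on $e'$. We can therefore answer $y$ before fixing $e'$.

\emph{Property (I3) at the second query $y'$.}
Now choose $e'$ orthogonal to $y'$ as well, which is possible because $2T\le N+2$. Answer with $V^+(1,\cdot)$. At $y'$ we have $r'=0$ and $P'\le w+\varepsilon u\le1$, so $q_w\ge-d-1$ for all admissible $(u,v,w)$. Increasing $w$ by $1-t$ in a maximizer for $V^+(t,y')$ gives $V^+(1,y')\ge V^+(t,y')+a^+(1-t)$.

\emph{Property (I4).}
At $\hat x^+$ we have $r=r'=X/a$, and always $P+P'=v+w$. By (I4) for $V$ and Lemma~\ref{lem:kappa}(ii), the expression maximized in $V^+$ is at most
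\[
-\frac\varepsilon{100}(a-a^2)u+(a+\varepsilon a^2-aX)(v+w)\le-\frac{\varepsilon a^+}{100}\,t .
\]

\emph{Conclusion.}
After $T$ rounds let $f=V(1,\cdot)$. It is convex, $1$-smooth on $\Omega$, and consistent with all answers. Property (I3) with $t=0$ gives $f(x)\ge a_T$ at the output, while $f(\hat x)\le0$ by (I4). As $N\to\infty$,
\[
\frac{N^2a_T}{R^2}\longrightarrow\frac2{(1+d)X^2}=\frac1{(1-4\cdot10^{-5})(1+1.1\cdot10^{-5})^2}>1+10^{-5}.\qedhere
\]
\end{proof}

\subsection{Exponential blow-up of OGM}
Let $t_0=1$, and define $t_k>1$ by $t_k^2-t_k=t_{k-1}^2$. For $L=1$ and $y^0=z^0=0$, OGM \cite{KF16} is
\begin{equation}\label{ogm}
\begin{gathered}
x^{k+1}=y^k-\nabla f(y^k),\qquad z^{k+1}=z^k-2t_k\nabla f(y^k),\\
y^{k+1}=x^{k+1}+(z^{k+1}-x^{k+1})/t_{k+1}.
\end{gathered}
\end{equation}
Its last step uses a larger value of $t_N$, so its output lies on the segment $[x^N,y^N]$.

\begin{theorem}\label{thm:ogm}
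There are constants $R>0$ and $\varrho>1$ such that, for all sufficiently large $N$, some convex $f:\R^{N+2}\to\R$ has the following properties.
\begin{itemize}
\item[(i)] $f$ is $1$-smooth on an open convex set containing the nonnegative orthant.
\item[(ii)] The orthant contains a global minimizer of norm $R$, and all $x^k,y^k,z^k$ with $k\le N$.
\item[(iii)] $f(x)-\min f\ge\varrho^N$ for every $x\in[x^N,y^N]$.
\end{itemize}
\end{theorem}
On this instance, projecting the iterates onto the orthant changes nothing. Every descent test between iterates passes with $L=1$, so backtracking on that test does not detect the failure.

\begin{proof}
Let $M=1000$, $\omega=\varepsilon/100$ and $G_k^2=e^{\omega k/M}$. Denote the coordinate vectors by $e_0,\dots,e_N,e_*$.

\emph{Step 1: the trajectory.}
For $0\le k\le N$ prescribe the gradients
\[
g^k=-G_ke_k+\sum_{c=\max(0,k-M)}^{k-1}\frac{G_ct_c}{Mt_k}\,e_c-s_ke_*,\qquad s_k=Z(k_1-k)_+ .
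\]
The constants $k_1\ge1$ and $Z>0$ are chosen below, independently of $N$. Run \eqref{ogm} with these gradients and write $\psi^k=x^{k+1}=y^k-g^k$. Induction gives
\[
t_k^2\psi^k=\sum_{i\le k}t_i\,\frac{z^i+z^{i+1}}2,\qquad \sum_{i\le k}t_i=t_k^2 .
\]
Coordinate $c$ of $z^k$ is zero for $k\le c$, and equals $2t_cG_c(1-l/M)_+$ for $k=c+1+l$. Coordinate $*$ of $z^k$ is nondecreasing, and increases at the first step. Hence all iterates are nonnegative, $\psi^k_*$ is strictly increasing in $k$, and
\begin{equation}\label{profile}
0\le\psi^{c+l}_c/G_c\le X(l),\qquad \psi^{c+l}_c/G_c\to X(l)\quad\text{as }c\to\infty\text{ with $l$ fixed}.
\end{equation}
Here $X$ is the nondecreasing sequence with $X(l)=0$ for $l<0$, $X(l)=1+2l-l^2/M$ for $0\le l\le M$, and $X(l)=M+1$ for $l\ge M$.

Choose a convex $C^1$ function $\phi\ge0$ on $\R$ that is strictly convex to the left of $\psi^{k_1}_*$, vanishes to the right of it, and has $\phi'(\psi^k_*)=-s_k$. We fix it for $Z=1$ and use $Z^2\phi(\cdot/Z)$ for general $Z$. Put
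\[
F_k=\tfrac M2G_k^2+\phi(\psi^k_*),\qquad b_k=F_k-\ip{g^k}{\psi^k}.
\]

\emph{Step 2: the function.}
For $\lambda\in\R^{N+1}_+$ with $\sum_k\lambda_k\le1$, let
\begin{align*}
G(\lambda)&=\sum_{k=0}^N\lambda_kg^k-\varepsilon\sum_{c=1}^NG_c(\lambda_{c-1}^2-\lambda_{c-1})e_c,\\
\mathcal L(\lambda,x)&=\ip b\lambda+\ip{G(\lambda)}x-\tfrac12\|G(\lambda)\|^2-\varepsilon\sum_{c=1}^NG_c^2\,\kappa(\lambda_{c-1},\lambda_c),
\end{align*}
and set $f(x)=\max_\lambda\mathcal L(\lambda,x)$. This function is convex and nonnegative. On $\Omega=\{x:x_c>-\varepsilon G_c\text{ for }1\le c\le N\}$ we have
\[
(x-G(\lambda))_c/G_c\ge\lambda_c-\varepsilon-\tfrac1M-\tfrac\varepsilon4\ge\lambda_c-\tfrac1{200}.
\]
As in the proof of (I2), Lemma~\ref{lem:kappa}(i) shows that $\mathcal L-\frac12\|x\|^2$ is jointly concave for $x\in\Omega$. Lemma~\ref{lem:semi} gives (i).

\emph{Step 3: $\nabla f(y^j)=g^j$ for all $j$.}
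It suffices to show that the vertex $\lambda_j=1$ maximizes the concave function $\mathcal L(\cdot,y^j)$. Writing $\partial_i$ for its partial derivatives at that vertex, we need $\partial_j\ge0$ and $\partial_j\ge\partial_i$ for all $i$. For $i\ne j$,
\begin{align*}
\partial_j&=F_j-\varepsilon G_{j+1}^2\kappa_u(1,0)-\varepsilon G_j^2\kappa_v(0,1),\\
\partial_i&=F_j-\Delta_{ji}+\varepsilon G_{i+1}\psi^j_{i+1}-\varepsilon G_{i+1}^2\kappa_u(0,\lambda_{i+1})-\varepsilon G_i^2\kappa_v(\lambda_{i-1},0),
\end{align*}
where $\Delta_{ji}=F_j-F_i-\ip{g^i}{\psi^j-\psi^i}$, and $\varepsilon$-terms containing $G_0$ or $G_{N+1}$ are absent. Clearly $\partial_j>0$.

The $\kappa$-terms in $\partial_j-\partial_i$ have total size at most $2\varepsilon\max(G_i^2,G_j^2)$. For $i=j+1\ge2$, Lemma~\ref{lem:kappa} shows that their sum is at least
\begin{equation}\label{gain}
\varepsilon\big(\kappa_0G_i^2-G_{i+1}^2/100\big)\ge0.07\varepsilon G_i^2 .
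\end{equation}
The coordinate $*$ contributes to $\Delta_{ji}$ the Bregman distance $D_\phi(\psi^j_*,\psi^i_*)\ge0$. Omit this term for now. We first estimate the rest after replacing $\psi^{c+l}_c/G_c$ by its limit $X(l)$, and $t_c/t_k$ in $g^k$ by $1$.

Suppose $i=j+l$ with $l\ge1$. Then $\psi^j_{i+1}=0$, and
\[
\frac{\Delta_{ji}}{G_i^2}\ge-\frac12\min(\omega l,M)-1+(1-\omega)S_l,\qquad
S_l=\frac1M\sum_{m=1}^M\big(X(m)-X(m-l)\big).
\]
Here $S_1=1$. Also $S_l\ge\frac23\min(l,M)$, because $X$ is nondecreasing and its mean over $1,\dots,M$ is at least $\frac23M+1$. Thus $\Delta_{ji}\ge-\frac32\omega G_i^2$ for $l=1$, and $\Delta_{ji}\ge\frac14G_i^2$ for $l\ge2$. The deficit for $l=1$ is covered by \eqref{gain}.

Suppose $j=i+l$ with $l\ge1$, and let $l'=\min(l,M)$. Using $M+1-X(m)=(M-m)^2/M$ for $0\le m\le M$,
\begin{align*}
\frac{\Delta_{ji}-\frac M2(G_j^2-G_i^2)}{G_i^2}
&\ge X(l)-1-\frac1M\sum_{m=1}^M\big(X(m+l)-X(m)\big)\\
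&=2l'-\frac{l'^2}M-\sum_{m=1}^{l'}\Big(1-\frac mM\Big)^2\ge\frac23l' .
\end{align*}
The term $\varepsilon G_{i+1}\psi^j_{i+1}$ is at most $3\varepsilon l'G_i^2$.

In all cases the limiting expressions give $\partial_j-\partial_i\ge\frac\varepsilon{20}\max(G_i^2,G_j^2)$. The error made by passing to them is $o(\max(G_i^2,G_j^2))$, uniformly as $\max(i,j)\to\infty$. Indeed, for bounded $|i-j|$ this is \eqref{profile}. For $i-j>M$ only $\ip{g^i}{\psi^i}$ is affected, and \eqref{profile} applies again. For $j-i\to\infty$ the affected terms are $O(G_i^2)=o(G_j^2)$.

Hence there is $k_1$, independent of $N$ and $Z$, such that $\partial_j\ge\partial_i$ whenever $\max(i,j)\ge k_1$. For the finitely many other pairs $i\ne j$, the omitted Bregman distance is a positive multiple of $Z^2$. They hold once $Z$ is large.

\emph{Step 4: the minimizer and the error.}
Without the coordinate $*$, the ratio $b_k/G_k^2$ tends to a limit that is at most $\frac M2+1-\frac23(1-\omega)M<-1$. So we may take $k_1$ large enough that also $b_k\le-G_k^2$ for $k\ge k_1$. By Lemma~\ref{lem:kappa}(ii),
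\[
\mathcal L(\lambda,Re_*)\le\sum_k\lambda_k\big(b_k-s_kR+\varepsilon G_k^2\big).
\]
Since $s_k>0$ for $k<k_1$, this is nonpositive for some $R$ independent of $N$. Thus $f(Re_*)=0=\min f$, which proves (ii).

Finally, the vertex $\lambda_{N-1}=1$ gives the affine minorant
\[
f(x)\ge F_{N-1}+\ip{g^{N-1}}{x-\psi^{N-1}}-\tfrac12\|g^{N-1}\|^2 .
\]
For large $N$ we have $\|g^k\|^2\le2G_k^2$ for $k=N-1,N$. By \eqref{profile} we also have $\ip{g^{N-1}}{\psi^N-\psi^{N-1}}\ge-3G_{N-1}^2$. So the minorant is at least $(\frac M2-7)G_{N-1}^2$ at $x^N=\psi^{N-1}$ and at $y^N=\psi^N+g^N$, and hence on the segment between them. This proves (iii) with $\varrho=e^{\omega/M}$.
\end{proof}

\section{Conclusion}\label{sec:6}
Assuming smoothness only on the feasible set, as in \cite{SFBEM,YN22}, changes the oracle complexity of composite convex minimization in its leading term. For deterministic methods, the asymptotic constant lies strictly between those of OGM and FISTA. Algorithm~\ref{alg} reaches the accuracy guaranteed by SFISTA with asymptotically about $19\%$ fewer iterations, while the worst-case error of OGM becomes exponentially large.

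We have not determined the exact constant in \eqref{main}, and we do not claim that either bound is tight. The margin $10^{-5}$ and the rate $\varrho$ were not optimized, and $\varrho$ is very close to $1$. It is also open whether randomized methods obey a similar lower bound. Finally, Algorithm~\ref{alg} needs $L$ and $N$ in advance; combining it with the backtracking and variable metrics of \cite{YN22} is a natural next step.

\end{document}
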